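\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Bandit Sampling with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic gradient method can lower its variance by learning, as it runs, which of its $n$ datapoints to sample. Salehi, Celis and Thiran showed that bandit feedback suffices to come within a factor $3$ of the best fixed sampling distribution. Borsos, Krause and Levy obtained the factor $1$ with regret $\tilde O(n^{1/3}T^{2/3})$ over $T$ iterations, and asked whether this is tight. We give a sampler, based on an urn, whose regret is $O(n\log T)$ against every distribution with probabilities of order at least $1/n$. Against all distributions, its regret is $O(n^{1/3}V^{2/3}+n)$, where $V=O(T)$ is the optimal cumulative effective variance. Both bounds hold for adaptively chosen gradients. They follow from one formula for the cost of competing with a given distribution, and we prove a matching lower bound for that formula. In particular, the minimax regret is $\Theta(n^{1/3}T^{2/3})$.
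\end{abstract}

\section{Introduction}\label{sec:intro}

We study the finite-sum problem
\begin{equation}\label{eq:main}
\min_{w\in\mathcal W}F(w):=\frac1n\sum_{i=1}^n\phi_i(w),
\end{equation}
where $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $\phi_i$ is the cost of datapoint $i$, including any regularizer. At iteration $t$, stochastic gradient descent (SGD) draws an index $i_t$ from a distribution $p^t$ and sets
\begin{equation}\label{eq:sgd}
w^{t+1}=\Pi_{\mathcal W}\big(w^t-\gamma_t\hat g(w^t)\big),\qquad \hat g(w^t)=\frac{\nabla\phi_{i_t}(w^t)}{np^t_{i_t}},
\end{equation}
where $\Pi_{\mathcal W}$ is the Euclidean projection. The estimator $\hat g(w^t)$ is unbiased. The part of its variance that depends on $p^t$ is the \emph{effective variance}
\begin{equation}\label{eq:Ve}
\V_e^t(p^t)=\sum_{i=1}^n\frac{a_i^t}{p_i^t},
\end{equation}
where $a_i^t=\|\nabla\phi_i(w^t)\|^2/n^2$. Standard convergence bounds are proportional to $\sum_t\V_e^t(p^t)$ (see Section~\ref{sec:sgd}). We therefore want this sum to be close to $\V^\star=\min_p\sum_{t=1}^T\V_e^t(p)$, although each iteration reveals only the single number $a^t_{i_t}$.

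To compare earlier results, suppose that $\|\nabla\phi_i\|^2\le L$, so that $\V^\star\le LT$. Classical importance sampling fixes $p$ in advance from bounds on the gradients \cite{ZZ}. Salehi, Celis and Thiran \cite{SCT} instead learn it with MABS, a variant of EXP3 \cite{ACFS}. Their main theorem bounds the cumulative effective variance by
\begin{equation}\label{eq:sct}
3\V^\star+50L\sqrt{nT\ln n}.
\end{equation}
Namkoong et al.\ \cite{NSYD} also use a bandit algorithm, and compete with distributions near the uniform one. The best guarantee that we know against the whole simplex is due to Borsos, Krause and Levy \cite{BKL}. In expectation it is
\begin{equation}\label{eq:bkl}
\V^\star+\tilde O(Ln^{1/3}T^{2/3}).
\end{equation}
Their logarithmic factors disappear if the competing distribution is fixed before the run. They leave the tightness of the rate open.

Other work treats related questions. El Hanchi and Stephens \cite{ES} and Zhao et al.\ \cite{Z+} compete with distributions that change over time. The case $n=2$ appears in experimental design as Neyman regret \cite{DGH}. There, Noarov et al.\ \cite{NFBR} obtain nearly logarithmic regret for a sequence that is fixed in advance and satisfies lower bounds in every round and on every prefix. They also obtain a $(1+\varepsilon)$-approximation under a weaker lower bound. For stratified sampling, a stochastic model whose loss depends on the final sample counts, Carpentier and Munos \cite{CM} prove a lower bound whose exponents correspond to those in \eqref{eq:bkl}.

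Unlike $\V^\star$, the error term in \eqref{eq:bkl} is the same for every run. \emph{How much does it really cost to compete with a given distribution, and can one sampler pay only this cost for all distributions at once?}

\subsection*{Our Contributions}

We answer this question with a method that we call \emph{urn sampling} (URN).

\begin{theorem}[Informal Statement of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $\|\nabla\phi_i\|^2\le L$ and $T\ge n$. In expectation, the cumulative effective variance of URN is at most each of the following:
\begin{enumerate}
\item[(a)] $\sum_t\V_e^t(q)+O\big(nL\ln(eT/n)\big)$, for any $q$ with $\min_iq_i=\Omega(1/n)$, even one chosen in hindsight;
\item[(b)] $\V^\star+O\big((nL)^{1/3}(\V^\star)^{2/3}+nL\big)$;
\item[(c)] $(1+\varepsilon)\V^\star+O(nL/\varepsilon^2)$, for every $\varepsilon\in(0,1]$.
\end{enumerate}
In the bandit model, no sampler improves the order of any of these three error terms.
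\end{theorem}

Part (a) replaces $T^{2/3}$ in \eqref{eq:bkl} by $\ln T$ whenever the best distribution stays away from the boundary of the simplex. It needs no stationarity and no lower bound on the gradients. Part (b) replaces $LT$ by $\V^\star$ and removes the logarithmic factors. Part (c) lowers the factor $3$ in \eqref{eq:sct} to $1+\varepsilon$, with an error term that does not grow with $T$. More specifically, the paper contains:
\begin{itemize}
\item A sampler that needs only upper bounds on the gradients, and a regret bound that adapts to these bounds, to $\V^\star$ and to the competing distribution (Section~\ref{sec:urn}).
\item A matching lower bound, which settles the tightness question of \cite{BKL} (Section~\ref{sec:urn}).
\item Consequences for optimization, including $O(\ln T)$ regret against the best distribution of \emph{each iteration} for nondegenerate, smooth, strongly convex problems (Section~\ref{sec:sgd}).
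\end{itemize}

\section{Urn Sampling}\label{sec:urn}

We use the model of \cite{SCT,BKL}, which keeps only the form \eqref{eq:Ve} of the effective variance. There are $n\ge2$ datapoints and known bounds $a_1,\dots,a_n>0$. At iteration $t$, the sampler chooses $p^t$ from its past feedback. The environment chooses $a_i^t\in[0,a_i]$ for every $i$, possibly depending on $p^t$ and on the whole past. Then $i_t\sim p^t$ is drawn and the sampler observes $a^t_{i_t}$. We use the convention $0/0=0$.

Let $A_i=\sum_{t=1}^Ta_i^t$. By Cauchy--Schwarz, $\V^\star=(\sum_i\sqrt{A_i})^2$, attained at $p_i^\star\propto\sqrt{A_i}$. Both $\V^\star$ and $p^\star$ are random. The regret is
\[
\Reg_T=\E\Big[\sum_{t=1}^T\V_e^t(p^t)-\V^\star\Big].
\]
Our bounds involve the scale $B=\big(\sum_ia_i^{1/3}\big)^3$ and the function $\Gamma(q,V)=\sum_i\Gamma_i(q,V)$, where
\begin{equation}\label{eq:Gamma}
\Gamma_i(q,V)=\int_0^V\min\Big\{\Big(\frac{a_i}{z}\Big)^{1/3},\frac{a_i}{q_i^2z}\Big\}\,dz
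=\frac{a_i}{m_i^2}\Big(\frac32+\ln\frac{Vm_i^3}{a_i}\Big),\qquad
m_i=\max\Big\{q_i,\Big(\frac{a_i}{V}\Big)^{1/3}\Big\}.
\end{equation}
The integral shows that $\Gamma_i$ is nonincreasing in $q_i$, and is increasing and concave in $V$. It also gives
\begin{equation}\label{eq:Gprop}
\Gamma(q,V)\le\tfrac32B^{1/3}V^{2/3},\qquad \Gamma(q,cV)\le c^{2/3}\,\Gamma(q,V)\quad(c\ge1).
\end{equation}

The algorithm is motivated by the following consequence of $1-x\le\ln(1/x)$, which takes the place of the linearization in \cite{SCT}:
\begin{equation}\label{eq:logloss}
\V_e^t(p)-\V_e^t(q)\le\sum_{i=1}^n\frac{a_i^t}{p_i}\ln\frac{q_i}{p_i}.
\end{equation}
The right-hand side is a regret under logarithmic loss, in which symbol $i$ occurs with weight $a_i^t/p_i$. For this loss it is natural to predict with empirical frequencies \cite[Chapter 9]{CL}. An unbiased estimate of the weight is
\[
y_i^t=1_{\{i_t=i\}}\,a_i^t/(p_i^t)^2 .
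\]
URN therefore keeps an urn with mass $u_i$ for datapoint $i$, samples in proportion to $u_i$, and adds $y_i^t$ to $u_i$. This update is an online counterpart of the reweighting by squared importance weights of Douc et al.\ \cite{DGMR}. Whenever the total mass $U=\sum_iu_i$ reaches a threshold, URN discards at least half of the urn, raises the small masses to a floor, and doubles the threshold.

\begin{algorithm}[t]
\caption{URN \quad($U$ always denotes the current value of $\sum_ju_j$)}\label{alg:urn}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} $Z=16B$, and $u_i=Z(16a_i/Z)^{1/3}$ for all $i$
\FOR{$t=1,2,\dots$}
\STATE $p^t\leftarrow u/U$; draw $i_t\sim p^t$ and observe $a^t_{i_t}$
\STATE $u_{i_t}\leftarrow u_{i_t}+a^t_{i_t}/(p^t_{i_t})^2$
\IF{$U\ge4Z$}
\STATE $\pi\leftarrow u/U$ and $Z\leftarrow2Z$
\STATE $u_j\leftarrow Z\max\{\pi_j,(16a_j/Z)^{1/3}\}$ for all $j$
\ENDIF
\ENDFOR
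\end{algorithmic}
\end{algorithm}

\begin{remark}
Forced exploration is also used in \cite{SCT,BKL,ES}, with a cube-root schedule in the last two, and \cite{SCT} suggests exploring in proportion to $a_i^{2/5}$. Here the floor is proportional to $a_i^{1/3}$, and it falls with the variance observed so far, not with time.
\end{remark}

\begin{theorem}\label{thm:upper}
For every environment, every $T\ge1$ and every distribution $q$, which may depend on the entire run, URN satisfies
\begin{equation}\label{eq:upper}
\E\sum_{t=1}^T\V_e^t(p^t)\le\E\Big[\sum_{t=1}^T\V_e^t(q)+400\,\Gamma(q,\V^\star)\Big]+4000B.
\end{equation}
It uses $O(n)$ memory and $O(T\log n+n\log(2T))$ operations.
\end{theorem}

We prove this in Appendix~\ref{app:upper}. The difficulty is that each doubling of $Z$ costs about $a_i/(p_i^t)^2$ for datapoint $i$, and the environment can drive $p_i^t$ far below $q_i$. The discarded mass pays for this. It contributes a negative term proportional to the relative entropy between $p^t$ and $q$, which reduces the cost to $O(a_i/q_i^2)$. A second potential, in which $q$ does not appear, allows $q$ to be chosen in hindsight without a union bound.

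\begin{corollary}\label{cor:upper}
URN satisfies $\Reg_T\le600B^{1/3}(\E\V^\star)^{2/3}+4000B$. Hence, for every $\varepsilon\in(0,1]$,
\[
\E\sum_{t=1}^T\V_e^t(p^t)\le(1+\varepsilon)\E\V^\star+O(B/\varepsilon^2).
\]
If $a_i=L/n^2$ for all $i$ and $T\ge n$, then $\Reg_T=O(Ln^{1/3}T^{2/3})$. In this case, for every fixed $\alpha\in(0,1]$ and every random $q$ with $\min_iq_i\ge\alpha/n$,
\[
\E\sum_{t=1}^T\big(\V_e^t(p^t)-\V_e^t(q)\big)=O\big(\alpha^{-2}nL\ln(eT/n)\big).
\]
\end{corollary}
\begin{proof}
For the first bound, take $q=p^\star$ and use \eqref{eq:Gprop} and Jensen's inequality. The second follows by Young's inequality. If $a_i=L/n^2$, then $B=nL$ and $\V^\star\le LT$. For $q_i\ge\alpha/n$, \eqref{eq:Gamma} then gives $\Gamma_i(q,LT)\le\alpha^{-2}L(\frac32+\ln(T/n))$.
\end{proof}

For general bounds $a_i$, the error term of \cite{SCT} is $50(n^5T\,\overline{a^2}\ln n)^{1/2}$, where $\overline{a^2}$ is the mean of the $a_i^2$. The power mean inequality gives $B\le n^3(\overline{a^2})^{1/2}$. So at any fixed factor $1+\varepsilon$, our error term is smaller in order by at least $\sqrt{(T\ln n)/n}$.

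We next show that $\Gamma(q,V)$ must be paid near $q$, even by a sampler that is told $q$, $V$ and $T$, and even when the vectors $a^t$ are i.i.d.

\begin{theorem}\label{thm:lower}
Fix a distribution $q$ and $V\ge B$, let $m_i$ be as in \eqref{eq:Gamma}, and let $T\ge8V\max_im_i^2/a_i$. For every sampler there is $\theta\in\prod_i[m_i,2m_i]$ with the following property. Let the $a_i^t\in\{0,a_i\}$ be independent with means $\theta_i^2V/T$, and let $\bar q=\theta/\sum_j\theta_j$. Then $V\le\E\sum_t\V_e^t(\bar q)\le16V$, and
\begin{equation}\label{eq:lower}
\Reg_T\ge\E\sum_{t=1}^T\big(\V_e^t(p^t)-\V_e^t(\bar q)\big)\ge2^{-18}\sum_{i:\,q_i\le1/2}\Gamma_i(q,V).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To compare the two theorems, note that $1\le\sum_im_i\le2$, so that $\bar q_i\ge q_i/4$. Also, H\"older's inequality gives $\Gamma(q,V)\ge\frac32\sum_ia_i/m_i^2\ge\frac38B$. By \eqref{eq:upper}, \eqref{eq:Gprop} and concavity, the regret of URN against $\bar q$ is therefore $O(\Gamma(q,V))$ on all of these instances.

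The sum in \eqref{eq:lower} equals $\Gamma(q,V)$ unless one datapoint has $q_i>1/2$. That datapoint's term is at most logarithmic in $V$. When the $a_i$ are equal it is the smallest term, so the two bounds then match for every $q$.

\begin{corollary}\label{cor:lower}
Let $a_i=L/n^2$ and $T\ge32n$. For every sampler, each of the following holds in some environment.
\begin{enumerate}
\item[(a)] The regret against some fixed $\bar q$ with $\min_i\bar q_i\ge1/(2n)$ is $\Omega(nL\ln(eT/n))$.
\item[(b)] For a given $V\in[nL,LT/32]$, we have $\E\V^\star\le16V$ and $\Reg_T\ge2^{-19}(nL)^{1/3}V^{2/3}$.
\item[(c)] For a given $0<\varepsilon\le2^{-24}$ with $T\ge n/\varepsilon^3$, we have $\Reg_T-\varepsilon\E\V^\star=\Omega(nL/\varepsilon^2)$.
\end{enumerate}
In particular, the minimax regret is $\Theta(Ln^{1/3}T^{2/3})$.
\end{corollary}
\begin{proof}
For (a), take $q$ uniform and $V=LT/32$. For (b), take $q$ uniform on $\lceil n/2\rceil$ datapoints. In both cases $m_i\le2/n$, so Theorem~\ref{thm:lower} applies. In (b), at least $n/3$ datapoints have $q_i=0$, and each has $\Gamma_i=\frac32(L/n^2)^{1/3}V^{2/3}$. For (c), apply (b) with $V=nL(2^{-24}/\varepsilon)^3$. The last claim follows from (b) with $V=LT/32$ and Corollary~\ref{cor:upper}.
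\end{proof}

\section{Combining URN with Stochastic Optimization Algorithms}\label{sec:sgd}

\subsection{SGD}

Assume that the $\phi_i$ are differentiable, that $F$ is $\mu$-strongly convex on $\mathcal W$ with minimizer $w^\star$, and that $\|\nabla\phi_i\|^2\le n^2a_i$ on $\mathcal W$. Take $\gamma_t=2/(\mu(t+1))$ in \eqref{eq:sgd}, and let $\bar w^T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w^t$. The argument of \cite{LSB}, recalled in Appendix~\ref{app:sgd}, gives
\begin{equation}\label{eq:lsb}
\E F(\bar w^T)-F(w^\star)+\frac\mu2\E\|w^{T+1}-w^\star\|^2\le\frac{2}{\mu T(T+1)}\,\E\sum_{t=1}^T\V_e^t(p^t).
\end{equation}

\begin{corollary}\label{cor:sgd}
Under these assumptions, SGD with URN satisfies
\[
\E F(\bar w^T)-F(w^\star)\le\frac{2}{\mu T(T+1)}\Big(\E\V^\star+600B^{1/3}(\E\V^\star)^{2/3}+4000B\Big).
\]
If moreover every $\nabla\phi_i$ is Lipschitz and $\nabla\phi_i(w^\star)\ne0$ for all $i$, then, with a constant that depends on the problem,
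\begin{equation}\label{eq:dyn}
\E\sum_{t=1}^T\Big(\V_e^t(p^t)-\min_p\V_e^t(p)\Big)=O(\ln T).
\end{equation}
\end{corollary}

The benchmark in \eqref{eq:dyn} knows all $n$ gradient norms at every iterate. For this benchmark, El Hanchi and Stephens \cite{ES} prove $O(T^{2/3})$. Their result needs neither strong convexity nor nonzero gradients at $w^\star$.

\subsection{SAGA and SVRG}

For these methods, \eqref{eq:Ve} holds with $a_i^t=\|\nabla\phi_i(w^t)-\nabla\phi_i(\tilde w_i)\|^2/n^2$, where $\tilde w_i$ is a stored point \cite{SCT}. Theorem~\ref{thm:upper} applies whenever these values are bounded. They tend to be small once the method converges, which is where the dependence on $\V^\star$ matters. If $\E\V^\star$ stays bounded as $T$ grows, then so does the regret of URN, whereas the error terms in \eqref{eq:sct} and \eqref{eq:bkl} grow polynomially.

\section{Conclusion and Future Work}

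The function $\Gamma$ describes the cost of learning a sampling distribution from bandit feedback. A datapoint whose target probability $q_i$ exceeds $(a_i/\V^\star)^{1/3}$ costs $a_i/q_i^2$ times a logarithm. Any other datapoint costs about $a_i^{1/3}(\V^\star)^{2/3}$. A single sampler attains these costs for all targets at once.

Our improvements concern rates: the constants are large and have not been optimized, and we report no experiments. The lower bound holds in the bandit model, so a sampler that exploits the smoothness of the $\phi_i$ may do better. Natural next steps are to dispense with the known bounds $a_i$, to obtain high-probability guarantees, and to find the analogue of $\Gamma$ for targets that change over time.

\appendix
\section{Appendix}

\subsection{The Upper Bound}\label{app:upper}

\emph{Epoch} $k\ge0$ is the period during which $Z=Z_k:=2^{k+4}B$. Let $K$ be the index of the current epoch once iteration $T$ has been fully executed. This last epoch may contain no iteration. The floors are
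\[
\rho_{ik}=\Big(\frac{16a_i}{Z_k}\Big)^{1/3},\qquad\text{so that}\qquad Z_k\rho_{ik}^3=16a_i,\qquad\sum_i\rho_{ik}=2^{-k/3}.
\]
For $k\ge1$, let $\pi_k=(\pi_{ik})_i$ be the vector $\pi$ computed when epoch $k$ opens. We split the opening into two steps. The \emph{shrink} replaces $u$ by $Z_k\pi_k$ and discards the mass $M_k=U-Z_k$. The \emph{top-up} then adds $b_{ik}=Z_k(\rho_{ik}-\pi_{ik})_+$ to $u_i$. With $\pi_0=0$, the initialization is the top-up of epoch $0$.

Let $u^t$ be the urn from which $i_t$ is drawn, and let $u^{T+1}$ be the final urn, with total mass $U^{T+1}$. With sums over $1\le t\le T$ and $0\le k\le K$, define
\begin{align*}
Y_i&=\sum_ty_i^t+\sum_kb_{ik},&
H_i&=\sum_ty_i^t\ln p_i^t+\sum_kb_{ik}\ln\rho_{ik},\\
\tilde A_i&=A_i+\sum_kb_{ik}\rho_{ik},&
Q&=\sum_{t,i}(y_i^t)^2/u_i^t.
\end{align*}
Let $Y=\sum_iY_i$. We write $\E_t$ for the expectation given everything that precedes the draw of $i_t$, including $a^t$. Thus $\E_ty_i^t=a_i^t/p_i^t$. For fixed $T$, all the quantities above are bounded, and $Y_i$ and $\tilde A_i$ are bounded away from $0$.

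\begin{lemma}\label{lem:basic}
In every iteration $t$ of epoch $k$ we have $p_i^t\ge\rho_{ik}/4$ and $y_i^t\le Z_k\rho_{ik}\le u_i^t$. If $k<K$, the increments $y_i^t$ of epoch $k$ sum to at least $2Z_k$. Moreover, $M_k\ge Z_k$ for $1\le k\le K$, and
\[
Y=U^{T+1}+\sum_{k=1}^KM_k\le7Z_K,\qquad
Q\le\frac43\sum_i\sum_{k=0}^K\frac{Z_k\rho_{ik}^3}{\max\{\pi_{ik},\rho_{ik}\}^2}.
\]
\end{lemma}
\begin{proof}
Epoch $k$ starts with $u_i=Z_k\max\{\pi_{ik},\rho_{ik}\}$, and hence with $Z_k\le U\le2Z_k$. The masses do not decrease during the epoch, and $U<4Z_k$ at each draw. Therefore $p_i^t\ge\rho_{ik}/4$ and
\begin{equation}\label{eq:jump}
y_i^t\le\frac{16a_iZ_k^2}{(u_i^t)^2}=\frac{(Z_k\rho_{ik})^3}{(u_i^t)^2}\le Z_k\rho_{ik}\le\min\{u_i^t,Z_k\}.
\end{equation}
An epoch $k<K$ thus ends with $4Z_k\le U\le5Z_k$. Its increments sum to at least $2Z_k$, and $Z_{k+1}\le M_{k+1}\le\frac32Z_{k+1}$. The identity for $Y$ is conservation of mass, and it gives $Y\le4Z_K+3Z_K$.

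For $0\le y\le u$ we have $u^{-2}-(u+y)^{-2}\ge\frac34yu^{-3}$. With \eqref{eq:jump}, this gives
\[
\frac{(y_i^t)^2}{u_i^t}\le\frac43(Z_k\rho_{ik})^3\Big(\frac1{(u_i^t)^2}-\frac1{(u_i^t+y_i^t)^2}\Big).
\]
The right-hand side telescopes within each epoch, which proves the bound on $Q$.
\end{proof}

The next lemma relates the observed increments to the unobserved sums $A_i$.

\begin{lemma}\label{lem:mart}
Let $P_i=H_i+Y_i\ln(Y_i/\tilde A_i)$. Then $\E\sum_iP_i\le\frac12\E Q$.
\end{lemma}
\begin{proof}
In this proof, $Y_i,H_i,\tilde A_i,P_i$ denote running values. After the initialization, $P_i=0$. For $s\ge0$ and $x>0$, the log-sum inequality gives
\begin{equation}\label{eq:logsum}
s\ln x+(Y_i+s)\ln\frac{Y_i+s}{\tilde A_i+sx}\le Y_i\ln\frac{Y_i}{\tilde A_i}.
\end{equation}
Taking $s=b_{ik}$ and $x=\rho_{ik}$ shows that a top-up does not increase $P_i$. A shrink does not change it.

The draw and update of iteration $t$ replace $P_i$ by $f(y_i^t)$, where
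\[
f(y)=H_i+y\ln p_i^t+(Y_i+y)\ln\frac{Y_i+y}{\tilde A_i+a_i^t}.
\]
This function is determined before the draw. Let $\bar y=\E_ty_i^t=a_i^t/p_i^t$. By \eqref{eq:logsum} with $s=\bar y$ and $x=p_i^t$, we have $f(\bar y)\le P_i$. Since $Y_i$ counts all the mass ever added to $u_i$, we have $Y_i\ge u_i^t$, and so $f''\le1/u_i^t$ on $[0,\infty)$. Taylor's formula at $\bar y$ now yields
\[
\E_tf(y_i^t)\le P_i+\frac{\E_t(y_i^t)^2}{2u_i^t}.
\]
Take expectations and sum over $t$ and $i$.
\end{proof}

We now extract the gain from the discarded mass. Let $D(x,r)=x\ln(x/r)-x+r\ge0$, with $D(0,r)=r$.

\begin{lemma}\label{lem:path}
On every run, for every $r\in(0,\infty)^n$ and $\delta=\sum_ir_i-1$,
\[
\sum_i(H_i-Y_i\ln r_i)\ge\sum_{k=1}^KZ_k\sum_iD(\pi_{ik},r_i)-\delta Y-\frac Q2.
\]
\end{lemma}
\begin{proof}
Let $\Phi(u)=\sum_iu_i\ln\frac{u_i}{Ur_i}$. This function is homogeneous of degree one, and $\partial_i\Phi=\ln\frac{u_i}{Ur_i}$. Its initial value is $\sum_ib_{i0}\ln(\rho_{i0}/r_i)$. It then changes in three ways.
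\begin{itemize}
\item Adding $y=y_i^t$ to $u_i$ changes $\Phi$ by
\[
\int_0^y\ln\frac{u_i^t+s}{(U+s)r_i}\,ds\le y\ln\frac{p_i^t}{r_i}+\frac{y^2}{2u_i^t}.
\]
\item The shrink of epoch $k$ changes $\Phi$ by $-M_k\Phi(\pi_k)$.
\item Throughout the top-up of epoch $k\ge1$ we have $U\ge Z_k$, and every growing coordinate satisfies $u_i\le Z_k\rho_{ik}$. So the change is at most $\sum_ib_{ik}\ln(\rho_{ik}/r_i)$.
\end{itemize}
Summing these changes gives
\[
U^{T+1}\Phi\big(u^{T+1}/U^{T+1}\big)+\sum_{k=1}^KM_k\Phi(\pi_k)\le\sum_i(H_i-Y_i\ln r_i)+\frac Q2.
\]
For a distribution $\pi$ we have $\Phi(\pi)=\sum_iD(\pi_i,r_i)-\delta$. The claim follows from $D\ge0$, $M_k\ge Z_k$ and $Y=U^{T+1}+\sum_kM_k$.
\end{proof}

The net cost of one datapoint in one epoch will be $Z_k$ times the following function.

\begin{lemma}\label{lem:scalar}
For $x\ge0$ and $\rho,r>0$, let
\[
C(x,\rho,r)=\frac{4\rho^3}{3\max\{x,\rho\}^2}+(\rho-x)_+\Big(\frac\rho r-1\Big)-D(x,r).
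\]
Then $C\le\frac43\rho^2/r$ if $\rho\ge r$, and $C\le8\rho^3/r^2$ if $\rho<r$.
\end{lemma}
\begin{proof}
If $\rho\ge r$, then $C\le\frac43\rho+\rho(\rho/r-1)\le\frac43\rho^2/r$.

Now let $\rho<r$, so that the middle term is nonpositive, and put $s=\max\{x,\rho\}$. If $s\ge r$, then $C\le\frac43\rho^3/r^2$. Suppose that $s<r$. On $(0,r]$, the function $D(\cdot,r)$ is decreasing and has second derivative at least $1/r$. Hence
\[
D(x,r)\ge D(s,r)\ge\frac{(r-s)^2}{2r}\ge\frac r2-s.
\]
Using $D\ge0$ and $\rho\le s$, and writing $z=r/s$, we obtain
\[
C\le\frac{\rho^3}{s^3}\Big(\frac43s-D(x,r)\Big)\le\frac{\rho^3}{r^2}\Big(\frac73z^2-\frac12z^3\Big).
\]
The last bracket is largest at $z=28/9$, where it is less than $8$.
\end{proof}

The last lemma shows that the urn is unlikely to grow far beyond $\V^\star$.

\begin{lemma}\label{lem:tail}
For every $k\ge0$, $\;\Pr(K>k,\ \V^\star\le Z_k/24)\le9\cdot2^{-4k/3}$.
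\end{lemma}
\begin{proof}
Let $\hat A_i$ be the sum of $p_i^ty_i^t$ over the iterations $t\le T$ of epoch $k$. Whether $t$ belongs to this epoch is known before the draw. Each term has conditional mean $a_i^t$, and by Lemma~\ref{lem:basic} it is at most $h_i:=4a_i/\rho_{ik}=Z_k\rho_{ik}^2/4$. Since $e^x\le1+2x$ on $[0,1]$, each iteration of the epoch satisfies $\E_t\exp((p_i^ty_i^t-2a_i^t)/h_i)\le1$. Iterating, and using $a_i^t\ge0$ outside the epoch, gives $\E\exp((\hat A_i-2A_i)/h_i)\le1$. Because $x_+^2\le e^x$, the variable $\xi_i=(\hat A_i-2A_i)_+/h_i$ satisfies $\E\xi_i^2\le1$.

An iteration of epoch $k$ increases $u_i^2$ by $y_i^t(2u_i^t+y_i^t)\le3u_i^ty_i^t\le12Z_kp_i^ty_i^t$. So $u_i$ grows by at most $(12Z_k\hat A_i)^{1/2}$ during the epoch. If $K>k$, the total growth is at least $2Z_k$, and therefore
\[
\sqrt{Z_k/3}\le\sum_i\sqrt{\hat A_i}\le\sqrt{2\V^\star}+\frac{\sqrt{Z_k}}2\sum_i\rho_{ik}\sqrt{\xi_i}.
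\]
If also $\V^\star\le Z_k/24$, this forces $\sum_i\rho_{ik}\sqrt{\xi_i}\ge1/\sqrt3$. By Minkowski's inequality, the $L^4$ norm of this sum is at most $\sum_i\rho_{ik}=2^{-k/3}$. Markov's inequality for the fourth power completes the proof.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:upper}.} \emph{For every random distribution $q$, URN satisfies}
\[
\E\sum_t\V_e^t(p^t)\le\E\Big[\sum_t\V_e^t(q)+400\,\Gamma(q,\V^\star)\Big]+4000B.
\]

\begin{proof}
Let $r_i=\max\{q_i,\rho_{iK}\}$ and $\delta=\sum_ir_i-1\in[0,1]$. This choice is random, which is allowed because Lemma~\ref{lem:path} holds on every run for all $r$. The inequality $\ln x\ge1-1/x$, at $x=Y_ir_i/\tilde A_i$, gives
\[
P_i\ge(H_i-Y_i\ln r_i)+Y_i-\tilde A_i/r_i.
\]
Sum over $i$, apply Lemma~\ref{lem:path}, and expand $Y_i-\tilde A_i/r_i$. The result is
\[
\sum_{t,i}y_i^t\le\sum_i\frac{A_i}{r_i}+\Big(\sum_iP_i-\frac Q2\Big)+Q+\delta Y+\sum_{i,k}b_{ik}\Big(\frac{\rho_{ik}}{r_i}-1\Big)-\sum_{k=1}^KZ_k\sum_iD(\pi_{ik},r_i).
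\]
We have $\sum_iA_i/r_i\le\sum_t\V_e^t(q)$. Extending the last sum to $k=0$ costs $Z_0\sum_ir_i\le32B$. Bounding the separate term $Q$ by Lemma~\ref{lem:basic}, we get
\begin{equation}\label{eq:master}
\sum_{t,i}y_i^t\le\sum_t\V_e^t(q)+\Big(\sum_iP_i-\frac Q2\Big)+32B+\delta Y+\sum_i\sum_{k=0}^KZ_kC(\pi_{ik},\rho_{ik},r_i).
\end{equation}

We bound the last two terms one datapoint at a time. Put $c_i=16a_i/r_i^2$ and $N_{ik}=(r_i/\rho_{ik})^3$. The number $N_{ik}$ doubles with $k$, and $N_{iK}\ge1$. Lemmas~\ref{lem:scalar} and~\ref{lem:basic} give the following.
\begin{itemize}
\item An epoch with $N_{ik}\le1$ contributes at most $\frac43c_iN_{ik}^{1/3}$. Together, these epochs contribute at most $\frac43c_i/(1-2^{-1/3})\le7c_i$.
\item An epoch with $N_{ik}>1$ contributes at most $8c_i$. There are at most $\lceil\log_2N_{iK}\rceil$ such epochs.
\item If $r_i>q_i$, then $N_{iK}=1$ and $Z_Kr_i=c_i$. Hence $\delta Y\le7\sum_{i:N_{iK}=1}c_i$.
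\end{itemize}
The share of datapoint $i$ is thus at most $14c_i$ when $N_{iK}=1$. In every case it is at most
\[
c_i(15+8\log_2N_{iK})\le12c_i\Big(\frac32+\ln N_{iK}\Big)=192\,\Gamma_i(q,2^KB).
\]
The equality is \eqref{eq:Gamma} with $V=2^KB$, for which $m_i=r_i$ and $Vm_i^3/a_i=N_{iK}$. Taking expectations in \eqref{eq:master} and using Lemma~\ref{lem:mart}, we obtain
\begin{equation}\label{eq:almost}
\E\sum_t\V_e^t(p^t)\le\E\Big[\sum_t\V_e^t(q)+192\,\Gamma(q,2^KB)\Big]+32B.
\end{equation}

It remains to replace $2^KB$ by $\V^\star$. If $K=k+1\ge5$ and $\V^\star>Z_k/24$, then $2^KB=Z_k/8<3\V^\star$. In all other cases we use $\Gamma(q,2^KB)\le\frac32\,2^{2K/3}B$. By \eqref{eq:Gprop} and Lemma~\ref{lem:tail},
\begin{align*}
\E\,\Gamma(q,2^KB)&\le3^{2/3}\,\E\,\Gamma(q,\V^\star)+\frac32B\Big(2^{8/3}+9\sum_{k\ge4}2^{2(k+1)/3-4k/3}\Big)\\
&\le3^{2/3}\,\E\,\Gamma(q,\V^\star)+19B.
\end{align*}
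Substitute this into \eqref{eq:almost}, and note that $192\cdot3^{2/3}<400$ and $192\cdot19+32<4000$.
\end{proof}

\noindent\textbf{Computational complexity of URN.} As in \cite{SCT}, we store the masses in a binary tree of partial sums. A draw or an update then costs $O(\log n)$, and opening an epoch costs $O(n)$. By Lemma~\ref{lem:basic}, an epoch $k<K$ lasts at least $2/\max_i\rho_{ik}\ge2^{1+k/3}$ iterations. Hence $K=O(\log(2T))$, which gives the operation count in Theorem~\ref{thm:upper}. If the $a_i$ are equal, each completed epoch lasts at least $2n$ iterations, and the total is $O(n+T\log n)$.

\subsection{The Lower Bound}\label{app:lower}

We use the van Trees inequality \cite{GL} in the following form. Let a real parameter $\theta$ have a smooth density $\lambda$ on a compact interval, vanishing at the endpoints. Let an observation take finitely many values, with probabilities that are positive and smooth in $\theta$, and with Fisher information $I(\theta)$. Then, for every smooth $\psi$ and every estimator $\hat\psi$,
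\begin{equation}\label{eq:vt}
\E\big(\hat\psi-\psi(\theta)\big)^2\ge\frac{(\E\psi'(\theta))^2}{\E I(\theta)+\int(\lambda')^2/\lambda}.
\end{equation}

\noindent\textbf{Theorem~\ref{thm:lower}.} \emph{Let $V\ge B$ and $T\ge8V\max_im_i^2/a_i$. For every sampler there is $\theta\in\prod_i[m_i,2m_i]$ such that $\E\sum_t\V_e^t(\bar q)\in[V,16V]$ and \eqref{eq:lower} holds.}

\begin{proof}
Put $v=V/T$ and $S=\sum_j\theta_j$. Since $1\le\sum_jm_j\le1+(B/V)^{1/3}\le2$, we have $1\le S\le4$ and $\bar q_i\le2m_i$. The condition on $T$ gives $\Pr(a_i^t=a_i)=v\theta_i^2/a_i\le1/2$. For every $\theta$, we have $\E\sum_t\V_e^t(\bar q)=VS^2\in[V,16V]$. The first inequality in \eqref{eq:lower} follows from the definition of $\V^\star$.

Given $\theta$, the vector $a^t$ is independent of $p^t$. Therefore
\begin{equation}\label{eq:chi}
\E\big[\V_e^t(p^t)-\V_e^t(\bar q)\,\big|\,\theta,p^t\big]=vS^2\Big(\sum_i\frac{\bar q_i^2}{p_i^t}-1\Big)=vS^2\sum_i\frac{(p_i^t-\bar q_i)^2}{p_i^t}.
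\end{equation}
Now draw the $\theta_i$ independently, with densities $\lambda_i(x)=\frac2{m_i}\sin^2(\pi x/m_i)$ on $[m_i,2m_i]$. These satisfy $\int(\lambda_i')^2/\lambda_i=4\pi^2/m_i^2\le40/m_i^2$. From here on, expectations include this prior. Let
\[
R_i=\sum_{t=1}^T\E\frac{(p_i^t-\bar q_i)^2}{p_i^t}.
\]
By \eqref{eq:chi}, the regret against $\bar q$, averaged over $\theta$, is at least $v\sum_iR_i$. It thus suffices to prove $vR_i\ge2^{-18}\Gamma_i(q,V)$ whenever $q_i\le1/2$. Fix such an $i$. We may assume that $R_i<\infty$.

\emph{Extra samples cost regret.} Let $n_i^t$ be the number of draws of $i$ before iteration $t$. Since $p\le2\bar q_i+(p-\bar q_i)^2/p$ for all $p>0$,
\begin{equation}\label{eq:count}
\E n_i^t=\sum_{s<t}\E p_i^s\le4m_i(t-1)+R_i.
\end{equation}

\emph{Few samples leave an estimation error.} Condition on $(\theta_j)_{j\ne i}$ and on the sampler's private random seed, if it has one. Then $p^t$ is a function of the feedback before iteration $t$, which takes finitely many values. The likelihood of this feedback depends on $\theta_i$ only through one Bernoulli factor for each draw of $i$. Each factor has Fisher information $4v/(a_i-v\theta_i^2)\le8v/a_i$. The scores of these factors are martingale differences, so the total information is at most $8v/a_i$ times the conditional mean of $n_i^t$. Furthermore,
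\[
\frac{\partial\bar q_i}{\partial\theta_i}=\frac{S-\theta_i}{S^2}\ge\frac{1-q_i}{16}\ge\frac1{32}.
\]
Apply \eqref{eq:vt} with $\psi=\bar q_i$ and $\hat\psi=\min\{p_i^t,2m_i\}$. Remove the conditioning by Jensen's inequality, and use \eqref{eq:count}. This gives
\[
\E(\hat\psi-\bar q_i)^2\ge\frac{2^{-10}}{(8v/a_i)\big(4m_i(t-1)+R_i\big)+40/m_i^2}.
\]

\emph{Combining the two bounds.} The function $p\mapsto(p-\bar q_i)^2/p$ is increasing for $p\ge\bar q_i$, and $\bar q_i\le2m_i$. Hence $(p_i^t-\bar q_i)^2/p_i^t\ge(\hat\psi-\bar q_i)^2/(2m_i)$. Sum over $t$, using $\sum_{s=0}^{T-1}(\alpha s+\beta)^{-1}\ge\alpha^{-1}\ln(1+\alpha T/\beta)$. In terms of $x=vR_im_i^2/a_i$ and $N=Vm_i^3/a_i\ge1$, the result is
\[
2^{16}x\ge\ln\Big(1+\frac{4N}{x+5}\Big)\ge\ln\Big(1+\frac{4N}5\Big)-\frac x5.
\]
Finally, $\ln(1+4N/5)\ge\frac13(\frac32+\ln N)$ for $N\ge1$. Indeed, this holds at $N=1$, and the derivative of the left-hand side with respect to $\ln N$ is at least $4/9$. Hence $x\ge2^{-18}(\frac32+\ln N)$, which by \eqref{eq:Gamma} is the required bound on $vR_i$.
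\end{proof}

\subsection{URN with SGD}\label{app:sgd}

\begin{proof}[Proof of \eqref{eq:lsb} and Corollary~\ref{cor:sgd}]
Let $\Delta_t=\E\|w^t-w^\star\|^2$. The projection is nonexpansive and $F$ is strongly convex, so
\[
\Delta_{t+1}\le(1-\mu\gamma_t)\Delta_t-2\gamma_t\big(\E F(w^t)-F(w^\star)\big)+\gamma_t^2\,\E\V_e^t(p^t).
\]
Multiplying by $t/(2\gamma_t)$ and rearranging gives
\[
t\big(\E F(w^t)-F(w^\star)\big)\le\frac1\mu\E\V_e^t(p^t)+\frac\mu4\big(t(t-1)\Delta_t-t(t+1)\Delta_{t+1}\big).
\]
Summing over $t$ and using the convexity of $F$ proves \eqref{eq:lsb}. Together with Corollary~\ref{cor:upper}, this gives the first claim.

Since $\V^\star=O(T)$, the same two bounds give $\Delta_t=O(1/t)$. Let $\ell_i^t=\sqrt{a_i^t}$, let $\ell_i=\|\nabla\phi_i(w^\star)\|/n>0$, and take $q_i\propto\ell_i$. We have $\min_p\V_e^t(p)=(\sum_i\ell_i^t)^2$, and $\ell_i/q_i$ does not depend on $i$. Therefore
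\[
\V_e^t(q)-\min_p\V_e^t(p)=\operatorname{Var}_{i\sim q}\Big(\frac{\ell_i^t-\ell_i}{q_i}\Big)\le\sum_i\frac{(\ell_i^t-\ell_i)^2}{q_i}=O\big(\|w^t-w^\star\|^2\big),
\]
where the last step uses the Lipschitz property of the gradients. The expectations of these terms sum to $O(\ln T)$. Since $q$ is fixed and positive, $\Gamma(q,\V^\star)=O(\ln T)$ as well, and Theorem~\ref{thm:upper} yields \eqref{eq:dyn}.
\end{proof}

\end{document}
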